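\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Reweighted Cross Ratios Learn All Discrete Pairwise\\ Graphical Models at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

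\begin{document}
\maketitle

\begin{abstract}
We study how many i.i.d.\ samples are needed to estimate every edge weight of a discrete pairwise graphical model to accuracy $\eps$, and hence to recover its Markov graph. The model has $n$ variables and alphabet size $k$, and the only assumption is that its width is at most $\lambda$. For Ising models we show that the answer is $\Theta(e^{4\lambda}\ln(n)/\eps^2)$, and that a polynomial-time algorithm attains it. The best previous bound was $O(\lambda^2e^{8\lambda}\ln(n)/\eps^4)$. For general alphabets we improve the bound $O(\lambda^2k^4e^{14\lambda}\ln(nk)/\eps^4)$ of Wu, Sanghavi and Dimakis to $O(k^2e^{4\lambda}(\ln(nk)+\min\{k,e^{6\lambda}\})/\eps^2)$, and we prove a lower bound of $\Omega(k^2e^{4\lambda}\ln(nk)/\eps^2)$. The algorithm uses nodewise regressions to reweight the samples, and then reads each edge weight from the cross ratios of $2\times2$ tables. The bias of this estimate is of second order in the regression error. We also give a variant that runs in $\tilde O(n^2)$ time and keeps the optimal dependence on $n$, $k$ and $\eps$.
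\end{abstract}

\section{Introduction}

An undirected graphical model describes a high-dimensional distribution through the direct interactions between its variables. In the \emph{structure learning} problem we see i.i.d.\ samples and must find which variables interact, and how strongly. This paper treats pairwise models on $n$ variables over an alphabet of size $k$; the case $k=2$ is the Ising model. We assume only a bound $\lambda$ on the \emph{width}, which is the total weight of the terms that involve any one variable.

The standard approach regresses each variable on the others and outputs the coefficients. Under a width bound alone, the excess risk of the regression is bounded at the rate $N^{-1/2}$ with $N$ samples. The error in the coefficients is bounded by its square root, so the resulting sample complexities scale as $1/\eps^4$. We show that the square root can be avoided. This gives the optimal dependence on the accuracy, and also on the alphabet size and the width (Table~\ref{tab:general}).

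\subsection*{Related Work}

\citet{RWL10} analyzed $\ell_1$-regularized logistic regression for Ising models under an incoherence condition. \citet{Bre15} and \citet{HKM17} gave greedy algorithms for bounded-degree models that need no such condition, at a doubly exponential cost in samples. \citet{VMLC16} obtained a singly exponential bound for bounded-degree Ising models by interaction screening. The Sparsitron algorithm of \citet{KM17} needs only a width bound and handles general alphabets.

Our starting point is the work of \citet{WSD19}. They showed that $\ell_{2,1}$-constrained logistic regression lowers the dependence on the alphabet from $k^5$ to $k^4$. They also observed an $\Omega(k^2)$ lower bound, and asked whether the fourth power of the accuracy can be improved. \citet{VML20} then reduced the exponent of the width by generalizing interaction screening. The fourth power remains in their bound, and in the recent work of \citet{JSVLM26}. Appendix~\ref{app:related} compares the bounds for Ising models.

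\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Paper & Sample complexity ($N$)\\ \hline
Sparsitron \citep{KM17} & $O(\lambda^2k^5e^{14\lambda}\ln(\frac{nk}{\rho\eps})/\eps^4)$\\ \hline
Logistic regression \citep{WSD19} & $O(\lambda^2k^4e^{14\lambda}L/\eps^4)$\\ \hline
Interaction screening \citep{VML20} & $O(\hat\gamma^2(1+\hat\gamma)^2k^4e^{12\lambda}L/\eps^4)$\\ \hline
$\tilde O(n^2)$ time [\textbf{Theorem~\ref{thm:fast}}] & $O((k^2e^{4\lambda}L+e^{10\lambda}k(k+L))/\eps^2)$\\ \hline
$\tilde O(n^3)$ time [\textbf{Theorem~\ref{thm:main}}] & $O(k^2e^{4\lambda}(L+\min\{k,e^{6\lambda}\})/\eps^2)$\\ \hline
Lower bound [\textbf{Theorem~\ref{thm:lower}}] & $\Omega(k^2e^{4\lambda}L/\eps^2)$\\ \hline
\end{tabular}
\caption{Samples needed for accuracy $\eps$ with probability $1-\rho$, where $L=\ln(nk/\rho)$. The first row is as corrected by \citet{WSD19}. The third row is specialized to the indicator basis; there $\hat\gamma$ bounds the $\ell_1$ norm of the parameters at a node, and the error on each edge is measured in the stronger Frobenius norm.}
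\label{tab:general}
\end{table}

Our method borrows several ideas. Estimators whose bias is a product of two regression errors are classical in semiparametric statistics. See \citet{Chen07} and \citet{TRR10} for conditional odds ratios, and \citet{CCD18} and \citet{GT22} for high-dimensional versions. \citet{JvdG18} discuss debiasing in sparse graphical models. Our regression uses the calibration loss of \citet{Tan20}, which also appears in density ratio estimation \citep{NWJ10} and is closely related to interaction screening. Following \citet{KM17}, we minimize it with the Hedge algorithm of \citet{FS97}. Discarding samples with extreme estimated weights is common in causal inference \citep{CHIM09}. To our knowledge, the new parts are the discarding rule based on anchored regressions, and the analysis that gives sharp bounds from the width alone.

\subsection*{Our Contributions}

\begin{itemize}
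\item We determine the sample complexity of learning Ising models of width $\lambda$. It is $\Theta(e^{4\lambda}\ln(n/\rho)/\eps^2)$, with universal constants, for all $\eps\le\min\{\lambda,1\}/12$ and $\rho\le1/4$ (Theorems~\ref{thm:ising} and~\ref{thm:lower}). The algorithm runs in $\tilde O(n^3)$ time.

\item For general alphabets we replace $k^4$, $\lambda^2e^{14\lambda}$ and $\eps^{-4}$ in the main theorem of \citet{WSD19} by $k^2$, $e^{4\lambda}$ and $\eps^{-2}$, at the price of adding $\min\{k,e^{6\lambda}\}$ to the logarithm (Theorem~\ref{thm:main}). This matches our lower bound if $k$ is bounded, if $\lambda$ is bounded, or if $\ln(nk/\rho)\ge\min\{k,e^{6\lambda}\}$. Outside these regimes a gap remains.

\item We give an $\tilde O(n^2)$-time variant that uses $O(k^2e^{10\lambda}\ln(nk/\rho)/\eps^2)$ samples (Theorem~\ref{thm:fast}). Thus all three exponents can be lowered while keeping the running time quadratic in $n$.
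\end{itemize}

\noindent{\bf Notation.} Throughout, $n,k\ge2$, $\lambda>0$, $\rho\in(0,1)$ and $L=\ln(nk/\rho)>1$. The vectors $z_{-i}$ and $z_{-ij}$ are $z$ with the indicated coordinates deleted. For a matrix $w$, let $\norm{w}_\infty=\max_{l,c}|w(l,c)|$ and $\norm{w}_{\infty,1}=\sum_l\max_c|w(l,c)|$. For a finite measure $\mu$, write $\mu[F]=\sum_x\mu(x)F(x)$. The symbols $O,\Omega,\Theta$ hide only universal constants. In running times, $\tilde O$ displays the dependence on $n$ up to logarithms, and real operations have unit cost.

\section{Main results}

We explain the estimator for Ising models first. The full algorithm follows in Section~\ref{sec:general}.

\subsection{Learning Ising models}

\begin{definition}
Given a symmetric matrix $A\in\R^{n\times n}$ with zero diagonal and a vector $\theta\in\R^n$, the Ising model $\D(A,\theta)$ is the distribution on $\{-1,1\}^n$ with
\[
\Pr[Z=z]\propto\exp\Big(\sum_{i<j}A_{ij}z_iz_j+\sum_i\theta_iz_i\Big).
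\]
Its graph $G$ has an edge wherever $A_{ij}\ne0$. Its width is $\max_i(\sum_j|A_{ij}|+|\theta_i|)$.
\end{definition}

Fix $i<j$, and let $Y=(Z_i,Z_j)$ and $X=Z_{-ij}$. Name the four values of $Y$ as $y_0=(-1,-1)$, $y_1=(1,-1)$, $y_2=(-1,1)$ and $y_3=(1,1)$. We call them \emph{cells}, and call $y_0$ the \emph{reference cell}. The log odds against the reference cell are
\begin{equation}
h_s(x)=\ln\frac{\Pr[Y=y_s\mid X=x]}{\Pr[Y=y_0\mid X=x]},\qquad s=1,2,3.\label{eq:hs}
\end{equation}
The definition of the model gives the following identity.

\begin{fact}\label{fact:ising}
The functions $h_1,h_2,h_3$ are affine, and $h_3=h_1+h_2+4A_{ij}$.
\end{fact}

The regressions at nodes $i$ and $j$ give estimates $\hat h_1,\hat h_2$, with errors $u_s=h_s-\hat h_s$. We use them to cancel the effect of $X$. For a set $T$ of values of $X$, define the reweighted cell probabilities
\begin{equation}
M_s=\E\big[\one\{Y=y_s,\ X\in T\}\,e^{-v_s(X)}\big],\qquad (v_0,v_1,v_2,v_3)=(0,\ \hat h_1,\ \hat h_2,\ \hat h_1+\hat h_2).\label{eq:M}
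\end{equation}
Let $\E_T$ denote expectation given $Y=y_0$ and $X\in T$. By Fact~\ref{fact:ising}, the log cross ratio of this table is
\begin{equation}
\ln\frac{M_0M_3}{M_1M_2}=4A_{ij}+\ln\frac{\E_T[e^{u_1}e^{u_2}]}{\E_T[e^{u_1}]\,\E_T[e^{u_2}]}.\label{eq:cross}
\end{equation}
The last term is governed by the covariance of $e^{u_1}$ and $e^{u_2}$. It is therefore of second order in the regression errors.

Identity~(\ref{eq:cross}) is the source of the rate $1/\eps^2$. The set $T$ is needed for the factor $e^{4\lambda}$. The difficulty is that $e^{u_1+u_2}$ may be as large as $e^{8\lambda}$ on an event too rare for the nodewise regressions to notice. Such an event is overrepresented in cell $y_3$, so a regression of $y_3$ against $y_0$ can detect it. We call the output $\hat h_3$ of this third regression a \emph{guard}, and we leave out of $T$ the points where $\hat h_3-\hat h_1-\hat h_2$ is unusually large.

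Cell $y_3$ may contain few samples, so we stabilize the guard by pulling it towards an \emph{anchor} $\hat h_1+\hat h_2+r$. The right offset $r\approx4A_{ij}$ is unknown. We fit one guard for every integer $|r|\le4\lambda$, and let each of them discard a small share of the data.

Identify $\{-1,1\}$ with an alphabet of size two, and let $\hat A_{ij}$ be the $(1,1)$ entry of the matrix $\hat W_{ij}$ returned by Algorithm~\ref{alg:main} below.

\begin{theorem}\label{thm:ising}
There is a universal constant $C$ such that the following holds. Let $\D(A,\theta)$ have width at most $\lambda$, and let $\eps\in(0,1]$. If
\[
N\ge C\,e^{4\lambda}\ln(n/\rho)/\eps^2,
\]
then with probability at least $1-\rho$, Algorithm~\ref{alg:main} in guarded mode gives $\max_{i<j}|A_{ij}-\hat A_{ij}|\le\eps$. Its running time is $O((1+\lambda)n^3N)$.
\end{theorem}

Taking $\eps=\eta/3$ and thresholding at $\eta/2$ gives graph recovery.

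\begin{corollary}
If also $|A_{ij}|\ge\eta$ on every edge, where $\eta\in(0,1]$, then $O(e^{4\lambda}\ln(n/\rho)/\eta^2)$ samples suffice to have $\hat G=G$ with probability at least $1-\rho$.
\end{corollary}

\subsection{Learning pairwise graphical models over a general alphabet}\label{sec:general}

We use the same model class and width as \citet{KM17} and \citet{WSD19}.

\begin{definition}
Let $\W=\{W_{ij}\}_{i\ne j}$ be $k\times k$ matrices with $W_{ij}=W_{ji}^\top$, whose rows and columns all sum to zero. Let $\Theta=\{\theta_i\}$ be vectors in $\R^k$. The model $\D(\W,\Theta)$ is the distribution on $[k]^n$ with
\[
\Pr[Z=z]\propto\exp\Big(\sum_{i<j}W_{ij}(z_i,z_j)+\sum_i\theta_i(z_i)\Big).
\]
Its graph $G$ has an edge wherever $W_{ij}\ne0$, and the weight of that edge is $\norm{W_{ij}}_\infty$. Its width is $\max_{i,a}\big(\sum_{j\ne i}\max_b|W_{ij}(a,b)|+|\theta_i(a)|\big)$.
\end{definition}

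Our regressions have covariate $x=z_{-i}$ or $x=z_{-ij}$. We append a dummy coordinate $x_0=1$, so there are at most $n$ coordinates. Let $\Hc_R$ be the convex set of functions
\[
h(x)=\sum_lw(l,x_l)\qquad\text{with}\quad\norm{w}_{\infty,1}\le R.
\]
Every $h\in\Hc_R$ satisfies $|h|\le R$. Fixing one coordinate of $h$ gives a function in $\Hc_R$ on the other coordinates, because the fixed term can be moved to the dummy.

A \emph{table} consists of two nodes $i<j$ and symbols $a\ne\alpha$ and $b\ne\beta$. With $Y=(Z_i,Z_j)$ and $X=Z_{-ij}$, its cells are
\[
y_0=(\alpha,\beta),\qquad y_1=(a,\beta),\qquad y_2=(\alpha,b),\qquad y_3=(a,b).
\]
We define $h_s$ and $M_s$ by (\ref{eq:hs}) and (\ref{eq:M}) as before. For all $a,b,\alpha,\beta\in[k]$, let
\[
\Gamma_{\alpha\beta}(a,b)=W_{ij}(a,b)-W_{ij}(a,\beta)-W_{ij}(\alpha,b)+W_{ij}(\alpha,\beta).
\]
This is zero if $a=\alpha$ or $b=\beta$. We write $\Gamma$ for it when the table is fixed.

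\begin{fact}\label{fact:general}
Suppose that the width is at most $\lambda$.
\begin{enumerate}
\item[(a)] The function $h_{i,a,\alpha}(z_{-i})=\ln(\Pr[Z_i=a\mid z_{-i}]/\Pr[Z_i=\alpha\mid z_{-i}])$ lies in $\Hc_{2\lambda}$.
\item[(b)] For every table, $h_1(x)=h_{i,a,\alpha}(x,z_j=\beta)$ and $h_2(x)=h_{j,b,\beta}(x,z_i=\alpha)$. Moreover $h_3=h_1+h_2+\Gamma$, with $h_3\in\Hc_{4\lambda}$ and $|\Gamma|\le4\lambda$.
\item[(c)] Let $\Pi=I-\frac1k\one\one^\top$. Then $\Pi\,\Gamma_{\alpha\beta}\,\Pi=W_{ij}$ for all $\alpha,\beta$.
\end{enumerate}
\end{fact}

For (a), note that $h_{i,a,\alpha}=\theta_i(a)-\theta_i(\alpha)+\sum_{l\ne i}(W_{il}(a,z_l)-W_{il}(\alpha,z_l))$. Part (b) follows from this formula and $h_3(x)=h_1(x)+h_{j,b,\beta}(x,z_i=a)$. For (c), multiplying by $\Pi$ on both sides fixes $W_{ij}$ and removes every term that depends on only one of $a$ and $b$.

All regressions are carried out by Algorithm~\ref{alg:fit}. The pull towards the anchor uses the convex penalty $\ell$ and its subgradient $\ell'$, given by
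\[
\ell(u)=\max\{|u|-3,\,0\},\qquad \ell'(u)=\operatorname{sign}(u)\,\one\{|u|>3\}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Fit}: estimating a log odds function by multiplicative weights}\label{alg:fit}
\DontPrintSemicolon
\KwIn{samples $(x^t,y^t)_{t=1}^m$; labels $(y^+,y^-)$; radius $R$; rate $\nu$; anchor function $f$ and anchor strength $B\ge0$ (both zero unless specified).}
$\gamma\leftarrow\nu e^{-R}$,\quad $\kappa\leftarrow e^B-1$,\quad $S(l,c)\leftarrow0$ for every coordinate $l$ and $c\in[k]$\;
\For{$t\leftarrow1$ \KwTo $m$}{
Let $p$ be the probability vector with $p_l\propto\prod_{c\in[k]}\cosh S(l,c)$\;
$\hat h^t(x)\leftarrow R\sum_lp_l\tanh S(l,x_l)$\;
$g_t\leftarrow\one\{y^t=y^+\}\,e^{-\hat h^t(x^t)}-\one\{y^t=y^-\}\big(1+\kappa\,\ell'(\hat h^t(x^t)-f(x^t))\big)$\;
$S(l,x^t_l)\leftarrow S(l,x^t_l)+\gamma g_t$ for every $l$\;
}
\KwRet{$\hat h=\frac1m\sum_t\hat h^t\in\Hc_R$}
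\end{algorithm}

Algorithm~\ref{alg:main} is the complete procedure. It estimates $\Gamma_{\alpha\beta}$ for every frequent reference cell, averages these estimates, and applies Fact~\ref{fact:general}(c). The averaging matters because a nodewise regression is accurate on average over the reference cells, though perhaps not on each one. The \emph{guarded} mode fits the guards described above. The \emph{fast} mode replaces them by a constant.

\begin{algorithm}[ht]
\caption{Learning a pairwise graphical model from reweighted cross ratios}\label{alg:main}
\DontPrintSemicolon
\KwIn{$N$ samples; $k$, $\lambda$, $\rho$; a mode (guarded or fast); $\eta$ (for the last line only).}
Form four disjoint batches of $m=\lfloor N/4\rfloor$ samples\;
$K\leftarrow k+8L$,\quad $\nu_1\leftarrow\sqrt{ke^{2\lambda}K/m}$,\quad $\nu_2\leftarrow\sqrt{k^2e^{4\lambda}K/m}$\;
For all $i$ and $a\ne\alpha$: $\hat h_{i,a,\alpha}\leftarrow$ \textsc{Fit} on the pairs $(z_{-i},z_i)$ of batch 1, with labels $(a,\alpha)$, $R=2\lambda$, $\nu=\nu_1$\;
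\For{each pair $i<j$}{
Let $\hat\pi_{\alpha\beta}$ be the frequency of $(z_i,z_j)=(\alpha,\beta)$ in batch 1. Call $(\alpha,\beta)$ \emph{heavy} if $\hat\pi_{\alpha\beta}\ge1/(2k^2)$. Let $q$ be $\hat\pi$ restricted to the heavy cells and normalized\;
\For{each heavy $(\alpha,\beta)$, each $a\ne\alpha$ and each $b\ne\beta$}{
$\hat h_1(x)\leftarrow\hat h_{i,a,\alpha}(x,z_j=\beta)$,\quad $\hat h_2(x)\leftarrow\hat h_{j,b,\beta}(x,z_i=\alpha)$\;
\emph{Guarded mode:} for each integer $|r|\le4\lambda$, $\hat h_{3,r}\leftarrow$ \textsc{Fit} on the pairs $(X,Y)$ of batch 2, with labels $(y_3,y_0)$, $R=4\lambda$, $\nu=\nu_2$, $f=\hat h_1+\hat h_2+r$, $B=\lambda$\;
\emph{Fast mode:} use the single guard $\hat h_{3,0}\equiv-4\lambda$\;
$J\leftarrow$ number of guards,\quad $V_r\leftarrow\hat h_{3,r}-\hat h_1-\hat h_2$\;
$\tau_r\leftarrow$ the $\lceil m_0/(4J)\rceil$-th largest value of $V_r(X)$ among the $m_0$ samples of batch 3 with $Y=y_0$ ($\infty$ if $m_0=0$)\;
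$T\leftarrow\{x:V_r(x)\le\tau_r\text{ for every }r\}$\;
$\hat M_0,\dots,\hat M_3\leftarrow$ the empirical versions of (\ref{eq:M}) on batch 4\;
$\hat\Gamma_{\alpha\beta}(a,b)\leftarrow\ln\frac{\hat M_0\hat M_3}{\hat M_1\hat M_2}$, clipped to $[-4\lambda,4\lambda]$ (zero if some $\hat M_s=0$)\;
}
$\hat W_{ij}\leftarrow\Pi\big(\sum_{\text{heavy }(\alpha,\beta)}q_{\alpha\beta}\hat\Gamma_{\alpha\beta}\big)\Pi$, where $\hat\Gamma_{\alpha\beta}(a,b)=0$ if $a=\alpha$ or $b=\beta$\;
}
\KwRet{all $\hat W_{ij}$, and the graph $\hat G$ with edges $\{(i,j):\norm{\hat W_{ij}}_\infty\ge\eta/2\}$}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\D(\W,\Theta)$ have width at most $\lambda$, and let $\eps\in(0,1]$. Run Algorithm~\ref{alg:main} in guarded mode if $k\le\max\{L,e^{6\lambda}\}$, and in fast mode otherwise. If
\[
N\ge C\,\frac{k^2e^{4\lambda}}{\eps^2}\Big(\ln\frac{nk}{\rho}+\min\{k,e^{6\lambda}\}\Big),
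\]
then with probability at least $1-\rho$,
\begin{equation}
\norm{W_{ij}-\hat W_{ij}}_\infty\le\eps\qquad\text{for all }i<j.\label{eq:goal}
\end{equation}
The running time is $O((1+\lambda)k^5n^3N)$.
\end{theorem}

\begin{corollary}
If also every edge has weight at least $\eta\in(0,1]$, then $O(k^2e^{4\lambda}(L+\min\{k,e^{6\lambda}\})/\eta^2)$ samples suffice to have $\hat G=G$ with probability at least $1-\rho$.
\end{corollary}

The next theorem holds for all algorithms, whatever their running time. Its proof extends the two-node example of \citet{WSD19} by hiding the interaction in one of many rare cells.

\begin{theorem}\label{thm:lower}
Let $\rho\le1/4$ and $0<\eta\le\min\{\lambda,1\}/4$. Suppose that an algorithm recovers $G$ from $N$ samples with probability at least $1-\rho$, for every model of width at most $\lambda$ whose edges (if any) have weight at least $\eta$. Then
\[
N=\Omega\big(k^2e^{4\lambda}\ln(nk/\rho)/\eta^2\big).
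\]
The same bound with $\eps$ in place of $\eta$ holds for achieving (\ref{eq:goal}), when $\eps\le\min\{\lambda,1\}/12$. For $k=2$, both bounds hold for Ising models.
\end{theorem}

\noindent{\bf Remark (the hard instances).} The models in the proof have at most one edge, so a bound on the degree would not help. They do use external fields, and we make no optimality claim for the subclass with zero field.

\subsection{Learning pairwise graphical models in $\tilde O(n^2)$ time}

The cubic running time comes only from the guards, which are fitted separately for each pair of nodes. Without them, the rate $k^2L/\eps^2$ survives, with a larger exponent of the width in one term.

\begin{theorem}\label{thm:fast}
There is a universal constant $C$ such that the following holds. Let $\D(\W,\Theta)$ have width at most $\lambda$, and let $\eps\in(0,1]$. If
\begin{equation}
N\ge C\big(k^2e^{4\lambda}L+e^{10\lambda}k(k+L)\big)/\eps^2,\label{eq:Nfast}
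\end{equation}
then Algorithm~\ref{alg:main} in fast mode satisfies (\ref{eq:goal}) with probability at least $1-\rho$. Its running time is $O(k^4n^2N)$.
\end{theorem}

\section{Analysis}

\subsection{Proof outline}

We measure regression errors with the functions
\[
\phi(u)=e^u-1-u,\qquad
\Psi(u)=\begin{cases}u(e^u-1),&u\ge0,\\ \phi(u),&u<0.\end{cases}
\]
Both are convex; the two pieces of $\Psi$ are convex and meet at $0$ with value and slope zero. We use the elementary bounds
\begin{equation}
\max\{|u|-1,0\}\le\phi(u)\le\Psi(u)\le u(e^u-1),\qquad \phi(u)\ge1/3\ \text{ for }|u|\ge1.\label{eq:elem}
\end{equation}
For a fixed table, let $\pi=\Pr[Y=y_0]$, let $Q$ be the law of $X$ given $Y=y_0$, and let
\[
u_s=h_s-\hat h_s\quad(s=1,2),\qquad \Err=\E_Q[\Psi(u_1)+\Psi(u_2)].
\]
The proof for the guarded mode has three steps.
\begin{enumerate}
\item The nodewise regressions give $\Err=O(\lambda\nu_1)$ on average over the reference cells. When $\Err$ is small, the guard with the right offset is accurate and stays near its anchor (Lemma~\ref{lem:fit}).
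\item The set $T$ keeps most of the mass of $Q$. On $T$, the sum $u_1+u_2$ exceeds the error of that guard by at most a constant (Lemma~\ref{lem:trim}).
\item The log cross ratio then has average bias $O(\nu_2)$ and sampling error $O(ke^{2\lambda}\sqrt{L/N})$ (Lemmas~\ref{lem:counts} and~\ref{lem:point}).
\end{enumerate}

\subsection{Supporting lemmas}

The first lemma is the guarantee for Algorithm~\ref{alg:fit}. It works directly with the $\ell_{\infty,1}$ constraint. The anchor has two effects: it keeps $\hat h$ near $f$, and it permits a larger rate $\nu$.

\begin{lemma}\label{lem:fit}
Let $\mu(x)=\Pr[Y=y^-,X=x]$ and $\pi=\Pr[Y=y^-]$. Suppose that $\Pr[Y=y^+,X=x]=e^{h(x)}\mu(x)$ for some $h\in\Hc_R$, where $y^+\ne y^-$ and $R>0$. Fix a function $f$, and let
\[
0\le B\le R/2,\qquad\kappa=e^B-1,\qquad 0<\nu\le\frac{1+B}{64(1+R)},\qquad K\ge\ln(n2^k).
\]
Given $m$ i.i.d.\ copies of $(X,Y)$, with probability at least $1-e^{-K}$ the output of Algorithm~\ref{alg:fit} satisfies
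\[
\mu[\Psi(h-\hat h)]+\kappa\,\mu[\ell(\hat h-f)]\le C_1\Big(\frac{Re^RK}{\nu m}+R\nu\pi+\kappa\,\mu[\ell(h-f)]\Big),
\]
where $C_1\ge1$ is a universal constant.
\end{lemma}

The next two lemmas concern one table. In each, everything computed from earlier batches is regarded as fixed.

\begin{lemma}\label{lem:trim}
Suppose that $\pi\ge1/(4k^2)$ and that some guard $r^*$ satisfies $Q(V_{r^*}>\Gamma+5)<1/(8J)$. Then, except with probability $4J\exp(-m/(256k^2J^2))$ over batch 3, we have $Q(T)\ge5/8$ and $V_{r^*}\le\Gamma+5$ on $T$.
\end{lemma}

\begin{lemma}\label{lem:counts}
Suppose that $\pi\ge1/(4k^2)$, $\Err\le1/8$, $Q(T)\ge5/8$, and $\hat h_1+\hat h_2+\Gamma\ge-4\lambda-5$ on $T$. Let $\zeta\in(0,1/2]$. Then, except with probability $8\exp(-\zeta^2m/(48k^2e^{4\lambda+7}))$ over batch 4,
\[
|\hat\Gamma-\Gamma|\le8\zeta+2\Err+2\,\E_Q[\one_T\,\phi(u_1+u_2)].
\]
\end{lemma}

The last lemma bounds the final term when $u_1+u_2$ is not too large. Its denominator cancels the factor $R$ in Lemma~\ref{lem:fit}.

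\begin{lemma}\label{lem:point}
If $H>0$ and $u_1+u_2\le2H$, then $\phi(u_1+u_2)\le\frac{2e^H}{H}\big(\Psi(u_1)+\Psi(u_2)\big)$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:fit} and~\ref{app:lemmas}.

\subsection{Proof sketches}

Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\medskip\noindent{\bf Proof sketch of Theorems~\ref{thm:ising}, \ref{thm:main} and~\ref{thm:fast}.}
In fast mode we use only $u_1+u_2\le8\lambda$. Lemma~\ref{lem:point} bounds the bias by $O(e^{4\lambda}\Err/\lambda)$, which averages to $O(e^{4\lambda}\nu_1)$. In guarded mode we split $T$ at $u_1+u_2=2\lambda+6$. Below this level, Lemma~\ref{lem:point} gives an average bias of $O(e^\lambda\nu_1)=O(\nu_2)$. Above it, the error $u_3$ of the right guard exceeds $2\lambda+1$, so $e^{u_1+u_2}=O(\Psi(u_3)/(1+\lambda))$. By Lemma~\ref{lem:fit} this part also contributes $O(\nu_2)$. Theorem~\ref{thm:main} takes the better of the two modes.

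\medskip\noindent{\bf Proof sketch of Theorem~\ref{thm:lower}.}
External fields can give half of the symbols probability $O(e^{-2\lambda}/k)$. This creates about $n^2k^2$ cells of probability $O(e^{-4\lambda}/k^2)$. Multiplying the mass of one of them by $e^{4\eta}$ creates an edge, and a second moment argument shows that this edge is hard to find.

\section{Conclusion}

We have shown that $\Theta(e^{4\lambda}\ln(n/\rho)/\eps^2)$ samples are necessary and sufficient to learn Ising models of width $\lambda$. For general alphabets the rate is $\Theta(k^2e^{4\lambda}L/\eps^2)$ whenever $\min\{k,e^{6\lambda}\}=O(L)$. We do not know whether an additive term is necessary when both $k$ and $e^{6\lambda}$ are much larger than $L$. It is also open whether the optimal dependence on $\lambda$ can always be reached in $\tilde O(n^2)$ time, and whether constrained logistic regression alone attains the rate $1/\eps^2$.

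\appendix

\section{Related work on learning Ising models}\label{app:related}

Table~\ref{tab:ising} lists bounds for graph recovery that need no incoherence condition. A $1/\eta^2$ dependence was known for models of degree at most $d$, with additional powers of $d$ \citep{VMLC16}; see also \citet{DLG21} for cardinality-constrained estimators. Under a width bound alone, $d$ can be as large as $\lambda/\eta$. Theorem~\ref{thm:ising} has no dependence on $d$. The lower bound of \citet{SW12} holds already with zero field. It is the maximum of several terms, one of order $\ln(n)/\eta^2$ for small $\eta$ and another growing like $e^\lambda$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Paper & Extra assumption & Sample complexity ($N$)\\ \hline
\citet{VMLC16} & degree $\le d$ & $O(\max\{d,\eta^{-2}\}d^3e^{6\lambda}\ln(n/\rho))$\\ \hline
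\citet{KM17} & none & $O(\lambda^2e^{12\lambda}\ln(n/(\rho\eta))/\eta^4)$\\ \hline
\citet{RH17} & none & $O(\lambda^2e^{8\lambda}\ln(n/\rho)/\eta^4)$\\ \hline
\citet{WSD19} & none & $O(\lambda^2e^{12\lambda}\ln(n/\rho)/\eta^4)$\\ \hline
\citet{VML20} & none & $O(\lambda^2(1+\lambda)^2e^{8\lambda}\ln(n/\rho)/\eta^4)$\\ \hline
\textbf{This paper} & none & $\Theta(e^{4\lambda}\ln(n/\rho)/\eta^2)$\\ \hline
\end{tabular}
\caption{Ising models of width $\lambda$ and minimum edge weight $\eta\le\min\{\lambda,1\}/4$, with $\rho\le1/4$. The first four rows are as tabulated by \citet{WSD19}.}
\label{tab:ising}
\end{table}

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Write $u^t=h-\hat h^t$ and $D(u)=u(e^u-1)\ge0$. Let $\E_t$ denote expectation given the first $t-1$ samples. Since $\hat h^t\in\Hc_R$, $1+\kappa=e^B\le e^{R/2}$ and $\nu\le1$, we have
\begin{equation}
|u^t|\le2R,\qquad|g_t|\le e^R,\qquad\gamma|g_t|\le1.\label{eq:ranges}
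\end{equation}

\paragraph{Step 1: regret.}
This is the usual analysis of Hedge. There is one expert for each coordinate $l$ and each $\sigma\in\{-1,1\}^k$, so at most $n2^k\le e^K$ in all. The expert $(l,\sigma)$ predicts $\sigma(x_l)$. The function $h/R$ is a convex combination of the experts, because $[-1,1]^k$ is the convex hull of its vertices and contains $0$.

At the start of round $t$, give the expert $(l,\sigma)$ the weight
\[
\exp\Big(\gamma\sum_{t'<t}g_{t'}\sigma(x^{t'}_l)\Big)=\exp\Big(\sum_cS(l,c)\sigma(c)\Big).
\]
After normalization, $l$ has law $p$, and $\sigma(c)$ has mean $\tanh S(l,c)$ given $l$. So the weighted mean prediction is $\hat h^t/R$.

Let $\Phi_t$ be the logarithm of the average weight, so that $\Phi_1=0$. Hoeffding's lemma gives $\Phi_{t+1}-\Phi_t\le\gamma g_t\hat h^t(x^t)/R+\gamma^2g_t^2/2$. Keeping only the best expert gives $\Phi_{m+1}\ge\gamma\sum_tg_th(x^t)/R-K$. Therefore
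\begin{equation}
\sum_t\xi_t\le\frac{RK}{\gamma},\qquad\text{where}\quad\xi_t=g_tu^t(x^t)-\frac{R\gamma}{2}g_t^2.\label{eq:regret}
\end{equation}

\paragraph{Step 2: concentration.}
By (\ref{eq:ranges}), $|\xi_t|\le3R|g_t|$. Put $s=\gamma/(3R)$, so that $|s\xi_t|\le1$. The bound $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\E_te^{-s\xi_t}\le\exp(-s\E_t\xi_t+s^2\E_t\xi_t^2)$. Hence $\exp\big(\sum_t(s\E_t\xi_t-s\xi_t-s^2\E_t\xi_t^2)\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-K}$,
\[
\sum_t\E_t\xi_t\le\sum_t\xi_t+s\sum_t\E_t\xi_t^2+\frac Ks.
\]
We have $s\xi_t^2\le3R\gamma g_t^2$ and $K/s=3RK/\gamma$. On this event, (\ref{eq:regret}) thus gives
\begin{equation}
\sum_t\E_t[g_tu^t(x^t)]\le\frac{4RK}{\gamma}+4R\gamma\sum_t\E_tg_t^2.\label{eq:conc}
\end{equation}

\paragraph{Step 3: the mean.}
Define
\[
F_t=\mu[D(u^t)]+\kappa\,\mu[\ell(\hat h^t-f)],\qquad F^*=\kappa\,\mu[\ell(h-f)].
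\]
The assumption on the law of $(X,Y)$ and the convexity of $\ell$ give
\begin{equation}
\E_t[g_tu^t(x^t)]=\mu[(e^{u^t}-1)u^t]+\kappa\,\mu[\ell'(\hat h^t-f)(\hat h^t-h)]\ge F_t-F^*.\label{eq:mean}
\end{equation}

\paragraph{Step 4: the second moment.}
First, $\E_tg_t^2\le\mu[e^{h-2\hat h^t}]+e^{2B}\pi\le e^R\mu[e^{u^t}+1]$. Fix a point $x$. At this point write $u=u^t$ and $P=\ell(\hat h^t-f)+\ell(h-f)$, and note that $u\le6+P$. We claim that
\[
e^u\le e^{12}+\frac{8}{1+B}\big(D(u)+\kappa P\big).
\]
This is clear if $u\le12$. If $12<u\le B$, then $P\ge u/2$, $e^u/u\le e^B/B$, $1+B\le2B$ and $e^B\le2\kappa$. Hence $(1+B)e^u\le4\kappa u\le8\kappa P$. If $u>\max\{12,B\}$, then $(1+B)e^u\le2ue^u\le4D(u)$. This proves the claim. With $C_0=e^{12}+1$ we obtain
\begin{equation}
\E_tg_t^2\le e^R\Big(C_0\pi+\frac{8}{1+B}(F_t+F^*)\Big).\label{eq:var}
\end{equation}

\paragraph{Step 5: conclusion.}
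Substitute (\ref{eq:mean}) and (\ref{eq:var}) into (\ref{eq:conc}). Since $\gamma e^R=\nu$ and $32R\nu/(1+B)\le1/2$,
\[
\sum_t(F_t-F^*)\le\frac{4Re^RK}{\nu}+4C_0R\nu\pi m+\frac12\sum_t(F_t+F^*).
\]
Rearranging,
\[
\frac1m\sum_tF_t\le\frac{8Re^RK}{\nu m}+8C_0R\nu\pi+3F^*.
\]
We have $\Psi\le D$, and both $\Psi$ and $\ell$ are convex. By Jensen's inequality the left side is at least $\mu[\Psi(h-\hat h)]+\kappa\mu[\ell(\hat h-f)]$. The lemma follows with $C_1=8C_0$. \qed

\section{Proof of Lemmas~\ref{lem:trim}, \ref{lem:counts} and~\ref{lem:point}}\label{app:lemmas}

We use two standard tools. Let $\hat M$ be the average of $m$ i.i.d.\ variables in $[0,U]$ with mean $M$. For $\zeta\in(0,1]$ and $\bar M\ge M$, the Chernoff bounds state that
\begin{equation}
\Pr[|\hat M-M|\ge\zeta M]\le2e^{-\zeta^2mM/(3U)},\qquad\Pr[\hat M\ge2\bar M]\le e^{-m\bar M/(3U)}.\label{eq:chernoff}
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Mas90} states that the empirical distribution function of $m_0$ i.i.d.\ real variables is uniformly within $\delta$ of the true one, except with probability $2e^{-2m_0\delta^2}$.

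We also record a consequence of (\ref{eq:elem}) and Markov's inequality:
\begin{equation}
Q\big(|u_1|>1\text{ or }|u_2|>1\big)\le3\Err.\label{eq:markov}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
By (\ref{eq:chernoff}), $m_0\ge m/(8k^2)$ except with probability $2e^{-m/(48k^2)}$. Given which samples have $Y=y_0$, their covariates are i.i.d.\ from $Q$. Apply the DKW inequality with $\delta=1/(8J)$ to each of the $J$ variables $V_r(X)$. The total failure probability is at most $4J\exp(-m/(256k^2J^2))$.

By the choice of $\tau_r$, at most a fraction $1/(4J)$ of the sampled values exceed $\tau_r$, and at least a fraction $1/(4J)$ are $\ge\tau_r$. Therefore, for every $r$,
\[
Q(V_r>\tau_r)\le\frac{3}{8J},\qquad Q(V_r\ge\tau_r)\ge\frac1{8J}.
\]
Summing the first bound over $r$ gives $Q(T)\ge5/8$. The second bound and the hypothesis on $r^*$ force $\tau_{r^*}\le\Gamma+5$.
\end{proof}

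\begin{proof}[Proof of Lemma~\ref{lem:counts}]
By (\ref{eq:hs}), (\ref{eq:M}) and Fact~\ref{fact:general}(b),
\begin{equation}
\big(M_0,\ M_1,\ M_2,\ e^{-\Gamma}M_3\big)=\pi\,\E_Q\big[\one_T\cdot(1,\ e^{u_1},\ e^{u_2},\ e^{u_1+u_2})\big].\label{eq:means}
\end{equation}

\emph{Sampling error.} By (\ref{eq:markov}), the part of $T$ where $|u_1|,|u_2|\le1$ has $Q$-mass at least $5/8-3/8=1/4$. So each of the four numbers in (\ref{eq:means}) is at least $e^{-2}/(16k^2)$. The quantities $\hat M_0,\hat M_1,\hat M_2$ and $e^{-\Gamma}\hat M_3$ are averages of i.i.d.\ variables in $[0,e^{4\lambda+5}]$. For the first three this holds because $|\hat h_1|,|\hat h_2|\le2\lambda$, and for the last it is a hypothesis. By (\ref{eq:chernoff}), except with the stated probability, $|\hat M_s/M_s-1|\le\zeta$ for all $s$. Then $|\ln(\hat M_s/M_s)|\le2\zeta$, so the empirical log cross ratio is within $8\zeta$ of $\ln(M_0M_3/(M_1M_2))$.

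\emph{Bias.} Let $\E_T$ be expectation under $Q$ conditioned on $T$, and put $\Delta(u)=\ln\E_Te^u-\E_Tu$. Jensen's inequality and $\ln z\le z-1$ give $0\le\Delta(u)\le\E_T\phi(u)\le2\E_Q[\one_T\phi(u)]$. By (\ref{eq:means}),
\[
\ln\frac{M_0M_3}{M_1M_2}-\Gamma=\Delta(u_1+u_2)-\Delta(u_1)-\Delta(u_2),
\]
since the terms linear in $u_1$ and $u_2$ cancel. The right side has absolute value at most $2\E_Q[\one_T\phi(u_1+u_2)]+2\Err$. Finally, clipping cannot increase the error because $|\Gamma|\le4\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $v=(u_1+u_2)/2\le H$, and note that $\phi(2v)=2\phi(v)+(e^v-1)^2$. The function $2\phi(v)-(e^v-1)^2$ vanishes at $0$ and has derivative $-2(e^v-1)^2\le0$. So for $v\le0$ we have $(e^v-1)^2\le2\Psi(v)$. For $0<v\le H$,
\[
(e^v-1)^2=\frac{e^v-1}{v}\,\Psi(v)\le\frac{e^H}{H}\,\Psi(v).
\]
Since $e^H/H\ge1$, both cases give $\phi(2v)\le(4e^H/H)\Psi(v)$. By convexity, $\Psi(v)\le(\Psi(u_1)+\Psi(u_2))/2$.
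\end{proof}

\section{Proof of Theorems~\ref{thm:ising}, \ref{thm:main} and~\ref{thm:fast}}\label{app:upper}

We show that (\ref{eq:goal}) holds with probability at least $1-\rho$ in fast mode under (\ref{eq:Nfast}), and in guarded mode under
\begin{equation}
N\ge Ck^2e^{4\lambda}(k+L)/\eps^2.\label{eq:Nguard}
\end{equation}
This gives the sample bounds in all three theorems, after adjusting $C$. Theorem~\ref{thm:fast} is the claim for fast mode. Theorem~\ref{thm:ising} is the claim for guarded mode with $k=2$, $W_{ij}(a,b)=A_{ij}ab$ and $\theta_i(a)=\theta_ia$; this representation has the same width, and $2+L=O(\ln(n/\rho))$. For Theorem~\ref{thm:main}, if $k\le\max\{L,e^{6\lambda}\}$ then $k+L\le2(L+\min\{k,e^{6\lambda}\})$, so (\ref{eq:Nguard}) holds. Otherwise $k+L\le2k$ and $\min\{k,e^{6\lambda}\}=e^{6\lambda}$, so (\ref{eq:Nfast}) holds.

\paragraph{Constants.}
Let $c_1=1/(3000C_1)$, and let $\zeta=c_0\eps$ for a universal constant $c_0\le c_1$ chosen at the end. The constants hidden in $O(\cdot)$ below do not depend on $c_0$ or $C$. Put
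\[
\Lambda=e^{\lambda}\ \text{ in guarded mode},\qquad\Lambda=e^{4\lambda}\ \text{ in fast mode}.
\]
Take $C$ large enough in terms of $c_0$. Since $\nu_2=\sqrt k\,e^\lambda\nu_1$, conditions (\ref{eq:Nfast}) and (\ref{eq:Nguard}) give
\begin{equation}
\Lambda\nu_1\le\zeta\ \text{ in both modes},\qquad\nu_2\le\zeta\ \text{ in guarded mode}.\label{eq:rates}
\end{equation}
In both modes we also have $m\ge(C/8)k^2e^{4\lambda}L/\eps^2$, and $J\le8\lambda+1\le8e^\lambda$. Hence, for large $C$, the failure probabilities in Lemmas~\ref{lem:trim} and~\ref{lem:counts} are at most $e^{-8L}$, and so are $e^{-K}$ and $e^{-m/(12k^2)}$.

The proof uses five kinds of events, concerning frequencies, nodewise regressions, guards, thresholds and reweighted counts. There are at most $(nk)^4$ events of each kind, since only one guard per table has to be accurate. Given the earlier batches, each fails with probability at most $e^{-8L}$. The total failure probability is at most $5(nk)^4(\rho/(nk))^8\le\rho$. From now on we assume that all these events hold.

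\paragraph{Step 1: frequencies and nodewise regressions.}
Fix $i<j$, and let $\pi_{\alpha\beta}=\Pr[Z_i=\alpha,Z_j=\beta]$. By (\ref{eq:chernoff}), $\hat\pi_{\alpha\beta}<2\max\{\pi_{\alpha\beta},1/(4k^2)\}$ except with probability $e^{-m/(12k^2)}$. The heavy cells have total frequency at least $1/2$. So every heavy cell satisfies
\begin{equation}
\pi_{\alpha\beta}\ge\frac1{4k^2},\qquad q_{\alpha\beta}\le2\hat\pi_{\alpha\beta}\le4\pi_{\alpha\beta}.\label{eq:heavy}
\end{equation}

By (\ref{eq:rates}), $\nu_1\le\zeta e^{-\lambda}\le1/(64(1+2\lambda))$. Thus Lemma~\ref{lem:fit} applies to the nodewise regressions, with $R=2\lambda$ and $B=0$. Using $e^{2\lambda}K/m=\nu_1^2/k$, it gives
\[
\E\big[\one\{Z_i=\alpha\}\,\Psi\big((h_{i,a,\alpha}-\hat h_{i,a,\alpha})(Z_{-i})\big)\big]\le2C_1\lambda\nu_1\Big(\frac1k+\Pr[Z_i=\alpha]\Big).
\]
Now fix $a$ and $b$ as well, and let $\Err_{\alpha\beta}$ be the value of $\Err$ for the table with reference cell $(\alpha,\beta)$. Split the left side according to the value $\beta$ of $Z_j$. By Fact~\ref{fact:general}(b), the part with $Z_j=\beta\ne b$ equals $\pi_{\alpha\beta}\E_Q\Psi(u_1)$ for that table. Summing over $\alpha\ne a$ shows that these parts total at most $4C_1\lambda\nu_1$. The same argument at node $j$ applies to $u_2$. With (\ref{eq:heavy}) we get
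\begin{equation}
\sum_{\substack{(\alpha,\beta)\text{ heavy}\\ \alpha\ne a,\ \beta\ne b}}q_{\alpha\beta}\,\Err_{\alpha\beta}\le32C_1\lambda\nu_1.\label{eq:avg}
\end{equation}

In Steps 2 to 4 we prove that every table with a heavy reference cell satisfies
\begin{equation}
|\hat\Gamma-\Gamma|=O\Big(\zeta+\frac{\Lambda}{\lambda}\,\Err\Big).\label{eq:table}
\end{equation}
If $\Err>c_1/(1+\lambda)$, clipping already gives this, because $8\lambda\le8\lambda(1+\lambda)\Err/c_1$ and $\lambda^2(1+\lambda)=O(e^\lambda)$. So assume that $\Err\le c_1/(1+\lambda)$. This condition depends only on batch 1.

\paragraph{Step 2: one guard is good.}
We find a guard $r^*$ with
\begin{equation}
Q(V_{r^*}>\Gamma+5)<\frac1{8J}.\label{eq:goodguard}
\end{equation}

In fast mode, $J=1$ and $r^*=0$. Since $-4\lambda\le h_3$, we have $V_0\le h_3-\hat h_1-\hat h_2=\Gamma+u_1+u_2$. By (\ref{eq:markov}), the probability in (\ref{eq:goodguard}) is at most $3\Err<1/8$.

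In guarded mode, let $r^*$ be $\Gamma$ rounded towards zero. Then $|r^*|\le4\lambda$ and $|r^*-\Gamma|\le1$. Write $f=\hat h_1+\hat h_2+r^*$, $u_3=h_3-\hat h_{3,r^*}$ and $\kappa=e^\lambda-1$. We have $|h_3-f|\le1+|u_1|+|u_2|$, so (\ref{eq:elem}) gives
\[
\ell(h_3-f)\le\max\{|u_1|-1,0\}+\max\{|u_2|-1,0\}\le\Psi(u_1)+\Psi(u_2).
\]
The anchor $f$ is determined by batch 1, and $\nu_2\le\zeta\le1/256\le(1+\lambda)/(64(1+4\lambda))$. So Lemma~\ref{lem:fit} applies on batch 2, with $\mu=\pi Q$, $R=4\lambda$ and $B=\lambda$. Divide its conclusion by $\pi\ge1/(4k^2)$ and use $e^{4\lambda}K/m=\nu_2^2/k^2$. This gives
\begin{equation}
\E_Q\Psi(u_3)+\kappa\,\E_Q\ell(\hat h_{3,r^*}-f)\le C_1(20\lambda\nu_2+\kappa\Err).\label{eq:guard}
\end{equation}
If $V_{r^*}>\Gamma+5$, then $\hat h_{3,r^*}-f=V_{r^*}-r^*>4$, and so $\ell(\hat h_{3,r^*}-f)>1$. Also $\lambda(1+\lambda)\le2\kappa$. By Markov's inequality,
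\[
Q(V_{r^*}>\Gamma+5)\le C_1\Big(\frac{20\lambda\zeta}{\kappa}+\Err\Big)\le\frac{41C_1c_1}{1+\lambda}<\frac1{64(1+\lambda)}\le\frac1{8J}.
\]

\paragraph{Step 3: the set $T$ and the counts.}
By (\ref{eq:goodguard}) and Lemma~\ref{lem:trim}, $Q(T)\ge5/8$ and
\begin{equation}
\hat h_{3,r^*}-\hat h_1-\hat h_2\le\Gamma+5\qquad\text{on }T.\label{eq:onT}
\end{equation}
In both modes $\hat h_{3,r^*}\ge-4\lambda$, so $\hat h_1+\hat h_2+\Gamma\ge-4\lambda-5$ on $T$. Lemma~\ref{lem:counts} now gives
\begin{equation}
|\hat\Gamma-\Gamma|\le8\zeta+2\Err+2\,\E_Q[\one_T\phi(u_1+u_2)].\label{eq:aftercounts}
\end{equation}

\paragraph{Step 4: the bias.}
In fast mode, $|u_1|,|u_2|\le4\lambda$. Lemma~\ref{lem:point} with $H=4\lambda$ gives $\E_Q\phi(u_1+u_2)\le e^{4\lambda}\Err/(2\lambda)$.

In guarded mode, (\ref{eq:onT}) says that $u_1+u_2\le u_3+5$ on $T$. Where $u_1+u_2\le2\lambda+6$, apply Lemma~\ref{lem:point} with $H=\lambda+3$. At the other points of $T$ we have $u_3>2\lambda+1$, and therefore
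\[
\phi(u_1+u_2)\le e^{u_3+5}\le2e^5(e^{u_3}-1)\le\frac{2e^5}{2\lambda+1}\Psi(u_3).
\]
Combining the two cases with (\ref{eq:guard}) and (\ref{eq:rates}),
\[
\E_Q[\one_T\phi(u_1+u_2)]\le\frac{2e^{\lambda+3}}{\lambda+3}\,\Err+\frac{2e^5C_1(20\lambda\nu_2+\kappa\Err)}{2\lambda+1}=O\Big(\zeta+\frac{e^\lambda}{\lambda}\,\Err\Big).
\]
Since $\Lambda/\lambda\ge1$, substituting into (\ref{eq:aftercounts}) proves (\ref{eq:table}) in both modes.

\paragraph{Step 5: averaging and centering.}
Let $E=\sum_{\text{heavy }(\alpha,\beta)}q_{\alpha\beta}(\hat\Gamma_{\alpha\beta}-\Gamma_{\alpha\beta})$. In the entry $(a,b)$, the terms with $\alpha=a$ or $\beta=b$ vanish. By (\ref{eq:table}), (\ref{eq:avg}) and (\ref{eq:rates}),
\[
|E(a,b)|=O(\zeta+\Lambda\nu_1)=O(\zeta).
\]
The weights $q_{\alpha\beta}$ sum to one, so Fact~\ref{fact:general}(c) gives $\hat W_{ij}-W_{ij}=\Pi E\Pi$. Each row of $\Pi$ has $\ell_1$ norm at most $2$. Hence $\norm{\hat W_{ij}-W_{ij}}_\infty\le4\norm{E}_\infty=O(c_0\eps)$. This is at most $\eps$ for a small enough $c_0$, which proves (\ref{eq:goal}).

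\paragraph{Running time.}
A round of Algorithm~\ref{alg:fit} takes $O(nk)$ operations, including the evaluation of the anchor. The nodewise regressions therefore take $O(k^3n^2N)$ time in total, and so does evaluating all of them on all samples. From these values, $\hat h_1$ and $\hat h_2$ can be evaluated at a sample in $O(1)$ time by replacing one summand. There are at most $n^2k^4$ tables. In fast mode each takes $O(N)$ time, using linear-time selection for $\tau_0$. In guarded mode each takes $O(JnkN)$ time. The totals are $O(k^4n^2N)$ and $O((1+\lambda)k^5n^3N)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

An estimator that satisfies (\ref{eq:goal}) recovers the graph by thresholding when $\eta=3\eps$. So it is enough to treat graph recovery.

\paragraph{The models.}
Let $\omega=4\eta\le\min\{\lambda,1\}$ and $\lambda_0=\lambda-\omega\ge0$. Call the first $k_0=\lfloor k/2\rfloor$ symbols \emph{rare}. Let $P_0$ be the model with no edges in which every field equals $-\lambda_0$ on the rare symbols and $\lambda_0$ on the others. Each rare symbol has probability at most $2e^{-2\lambda_0}/k$. So for $i<j$ and rare $a,b$,
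\[
p:=P_0[Z_i=a,Z_j=b]\le4e^{-4\lambda_0}/k^2\le4e^4e^{-4\lambda}/k^2.
\]
For such $i,j,a,b$, define $P_{ijab}(z)\propto P_0(z)\exp(\omega\one\{z_i=a,z_j=b\})$. This is a pairwise model with the single edge $(i,j)$ and the centered matrix
\[
W_{ij}(c,c')=\omega\big(\one\{c=a\}-\tfrac1k\big)\big(\one\{c'=b\}-\tfrac1k\big),
\]
in which $\theta_i(a)$ and $\theta_j(b)$ are increased by $\omega/k$. The edge has weight $\omega(1-1/k)^2\ge\eta$. The width is at most $\lambda_0+\omega/k+\omega(1-1/k)^2\le\lambda$. For $k=2$, subtracting its mean from each field puts the model in Ising form and does not increase the width.

\paragraph{An unlikely output.}
Let $\mathcal A_{ij}$ be the event that the algorithm outputs the graph whose only edge is $(i,j)$. These events are disjoint, and all of them are errors under $P_0$. So some pair has $\Pr_0[\mathcal A_{ij}]\le\rho/\binom n2$. Here $\Pr_0$ refers to $N$ samples from $P_0$ together with any randomness of the algorithm. Fix this pair. Let $\bar\Pr$ be the corresponding law when rare symbols $a,b$ are chosen uniformly and the $N$ samples are then drawn from $P_{ijab}$. Correctness gives $\bar\Pr[\mathcal A_{ij}]\ge3/4$.

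\paragraph{The second moment.}
Let $t=e^\omega-1\le8\eta$. The likelihood ratio of $P_{ijab}$ to $P_0$ for one sample is $r_{ab}=(1+t\one\{z_i=a,z_j=b\})/(1+tp)$. Distinct cells are disjoint, so for $(a,b)\ne(a',b')$,
\[
\E_0[r_{ab}r_{a'b'}]=\frac{1+2tp}{(1+tp)^2}\le1,\qquad\E_0[r_{ab}^2]=1+\frac{t^2p(1-p)}{(1+tp)^2}\le e^{t^2p}.
\]
The likelihood ratio $\bar r$ of $\bar\Pr$ to $\Pr_0$ therefore satisfies $\E_0(\bar r-1)^2\le(e^{Nt^2p}-1)/k_0^2$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\big(\bar\Pr[\mathcal A_{ij}]-\Pr_0[\mathcal A_{ij}]\big)^2=\big(\E_0[(\bar r-1)\one_{\mathcal A_{ij}}]\big)^2\le\frac{\rho\,(e^{Nt^2p}-1)}{\binom n2k_0^2}.
\]
Thus $Nt^2p\ge\ln(1+x)$, where $x=\binom n2k_0^2/(4\rho)\ge1$. Since $\binom n2\ge n/2$ and $k_0^2\ge k/3$, we have $nk/\rho\le24x\le(1+x)^6$. We conclude that
\[
N\ge\frac{\ln(nk/\rho)}{6t^2p}=\Omega\Big(\frac{k^2e^{4\lambda}\ln(nk/\rho)}{\eta^2}\Big).
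\]
\qed

\end{document}
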